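# The Pareto Frontier of Static and Dynamic Regret in Bandits with Deterministic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $A$-armed bandit over $T$ rounds whose losses are noiseless, fixed in advance, and constant on $S$ intervals. Qian and Wei (2026) showed that the optimal dynamic regret $\tilde O(\sqrt{SAT})$ is compatible with static regret $\tilde O(\sqrt{AT})$. The minimax static regret in this model, however, is only $\tilde\Theta(A+\sqrt{AS})$. We determine the whole trade-off between the two regrets. Up to logarithmic factors, a pair of bounds is achievable exactly when each is achievable alone and their product is at least $AT$. Optimal dynamic regret therefore costs only $\sqrt{AT/S}$ in extra static regret, and the two minimax rates are compatible exactly when $S(S+A)\gtrsim T$.

One algorithm attains the frontier for all $S$ at once. Its bounds remain valid with $S$ replaced by one plus the path length of the losses, which it does not need to know. It explores through birth-and-death urns whose growth records the profit made by deviating from a static-regret algorithm.

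## 1 Introduction

A bandit learner can be compared with the best fixed arm (*static regret*) or with the best arm of each round (*dynamic regret*). The second comparison forces it to keep checking arms that look bad, and these checks count against it in the first.

Qian and Wei (2026) studied this conflict for deterministic losses with a known number $S$ of constant pieces. Against an oblivious adversary, they obtained static regret $\tilde O(\sqrt{AT})$ together with dynamic regret $\tilde O(\sqrt{SAT})$. M. Zhang (2026b) then obtained regret $\tilde O(\sqrt{\Gamma AT})$ against every arm sequence with $\Gamma$ pieces, for all $\Gamma$ at once. This gives the same pair of bounds without knowledge of $S$.

Both works aim at static regret $\sqrt{AT}$. The lower bound behind that target changes the losses in most rounds, so it does not apply when $S\ll T$. With $S$ pieces, the algorithm of Bubeck et al. (2019) has static regret $\tilde O(A+\sqrt{AS})$, which is only logarithmic in $T$. This suggests a question that is specific to deterministic losses: *how much static regret does optimal dynamic regret really cost?*

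We answer it for all $S$, $A$ and $T$. Let $V\le S-1$ be the $\ell_\infty$ path length of the losses. The table omits logarithmic factors, and $R\in[1,\sqrt{AT}]$ is chosen by the user.

| | Static regret | Dynamic regret | Needs $S$ or $V$ |
|---|---|---|---|
| Bubeck et al. (2019) | $A+\sqrt{AV}$ | no guarantee | yes |
| Qian and Wei (2026) | $\sqrt{AT}$ | $\sqrt{SAT}$ | yes |
| M. Zhang (2026b) | $\sqrt{AT}$ | $\sqrt{SAT}$ | no |
| **Theorem 2** | $R+A+\sqrt{AV}$ | $AT/R+\sqrt{A(1+V)T}$ | no |

The last row is optimal in a strong sense. For every learner there is one value of $R$ for which our algorithm matches it, up to logarithmic factors, in both regrets and for every $S$ (Theorem 3). As an example, take two arms and $S=\sqrt T$. Dynamic regret $\tilde O(T^{3/4})$ is then compatible with static regret $\tilde O(T^{1/4})$, where the earlier bound was $\tilde O(T^{1/2})$.

Two features of the result go beyond the known trade-offs.

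- The static bound holds on every loss sequence, including those that keep changing. Earlier trade-offs between exploration and change detection constrain the static regret only when nothing changes (Garivier and Moulines, 2011; X. Zhang, 2026).
- The dynamic bound has the noiseless rate $\sqrt{AVT}$. A switching-regret bound of order $\sqrt{\Gamma AT}$ would give only $(AV)^{1/3}T^{2/3}$.

The same algorithm has switching regret $O(AT/R)+\tilde O(\sqrt{\Gamma AT})$ on arbitrary oblivious losses. The theorem of M. Zhang (2026b) is thus the endpoint $R=\sqrt{AT}$. Our bounds hold in expectation, whereas those of Qian and Wei hold with high probability and have fewer logarithmic factors in the dynamic regret.

Paying for exploration with negative regret is Qian and Wei's idea. From M. Zhang (2026b) we take the outer structure: learning rounds are randomly separated from testing rounds, and a parameter doubles once the tests have earned enough. Our new component is the test itself, an urn process whose total cost can be made as small as we like. Appendix A gives further attributions.

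## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\iota=\log_2(AT)+6\ge8$. Other logarithms are natural. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\iota$.

**Problem setup.** Let $2\le A\le T$. The adversary fixes $c_1,\dots,c_T\in[0,1]^A$ before play begins. In round $t$ the learner pulls $a_t$ and sees $c_t(a_t)$. For an arm sequence $u$, let
$$\mathrm{Reg}(u)=\sum_{t=1}^T\big(c_t(a_t)-c_t(u_t)\big).$$
Then $\mathrm{SReg}$ is the maximum of $\mathrm{Reg}(u)$ over constant sequences, and $\mathrm{DReg}$ is the maximum over all sequences. The maximizers do not depend on the learner's randomness.

A sequence has $S$ *pieces* if it changes $S-1$ times. The *path length* of the losses is $V=\sum_{t=2}^T\|c_t-c_{t-1}\|_\infty$.

For a learner $\mathcal L$, let $\mathrm{SR}_{\mathcal L}(S)$ and $\mathrm{DR}_{\mathcal L}(S)$ be the suprema of $\mathbb E[\mathrm{SReg}]$ and $\mathbb E[\mathrm{DReg}]$ over loss sequences with at most $S$ pieces. All our statements remain true if the suprema range over the larger class $\{1+V\le S\}$.

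**Paper organization.** Section 3 gives the lower bounds, and Section 4 explains why they might be attainable. Section 5 analyzes one urn. Section 6 presents the algorithm and the main theorems.

## 3 A Lower Bound for Oblivious Adversaries

**Theorem 1.** *For every learner and every $2\le S\le T$:*

1. $\mathrm{SR}(1)\ge (A-1)/2$ *and* $\mathrm{SR}(S)=\Omega(A+\sqrt{AS})$;
2. $\mathrm{SR}(1)\cdot\mathrm{DR}(2)\ge AT/96$;
3. $\mathrm{DR}(S)=\Omega(\min\{T,\sqrt{SAT}\})$.

*Proof sketch.* On the constant sequence $(\frac12,1,\dots,1)$, a learner with regret $r$ makes at most $2r$ bad pulls in expectation. Some bad arm is therefore likely to be ignored during some window of length about $AT/r$. Making that arm good at the start of the window gives part 2. Details and the other parts are in Appendix B. ∎

These arguments are standard, and we include them to have all three bounds in one model. Our contribution is that there is no further obstruction.

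## 4 Opportunities with a Small Exploration Budget

This section is informal. Suppose arm 1 has loss $\frac12$, and arm 2 has loss $1$ except on $S$ stretches of length $\ell$, where it has loss $0$. A learner with budget $B$ probes arm 2 at rate $B/T$. It finds a given short stretch with probability about $B\ell/T$, and then gains about $\ell$. Its expected total gain is about
$$B\cdot S\ell^2/T .$$
The gain exceeds the budget once $\ell\gg\sqrt{T/S}$, and this threshold does not depend on $B$. Shorter stretches can be ignored, because together they cost only $\sqrt{ST}$.

The learner can therefore start with a small budget $R$ and reinvest its gains. A small budget only delays the first success, by about $T/R$ rounds, which is the term in Theorem 1(2).

General losses raise three difficulties. The safe arm must be replaced by a learning algorithm, which exploration must not disturb. The length and the size of an advantage are unknown. Finally, an adversary can make a probe look promising and then reverse the losses. To survive many reversals, each probe must risk only a constant beyond what it has already earned. The urn below has this property.

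## 5 Warm-Up: A Single Urn

Fix a table of rewards $y_n(a)\in\{-1,0,1\}$, indexed by steps $n$ and arms $a$. An urn holds $X(a)$ chips of each arm $a$. It has an integer *capacity* $h\ge1$, a *draw rate* $0<\eta\le 1/(4h)$, and a *seed rate* $\nu\le 1/A$ with $\log(2/\nu)\le1.1\iota$. Each step starts with fewer than $h$ chips and has three parts.

1. **Draw.** At most one arm is drawn, arm $a$ with probability $\eta X(a)$. If $a$ is drawn, $y_n(a)$ is added to $X(a)$.
2. **Seed.** Independently, at most one arm receives a new chip, each arm with probability $\nu$.
3. **Harvest.** If the urn holds at least $h$ chips, all of them move to a bank.

The rewards of the drawn arms sum to the number of chips in the bank and the urn, minus the number of seeds. So the urn never loses more than its seeds. The next lemma gives two situations in which it earns. Put $G=2\iota/\eta$.

**Lemma 1.** *Fix an arm $a$, an interval $I$ of steps, and any state of the urn at the start of $I$. Let $\pi$ be the probability of a harvest during $I$.*

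*(a) If $\sum_{n\in I}(y_n(a)-4\eta)\ge2G$, then $\pi\ge1-e^{-\nu G/2}$.*

*(b) Suppose $I$ consists of $\ell$ steps followed by an interval $J$ with $|J|\le\ell$. If $y_n(a)=1$ at least $2G$ times in $J$, and $y_n(a)=-1$ at most $1/(4\eta)$ times in $I$, then $\pi\ge1-e^{-\nu\ell/16}$.*

Part (b) will exploit the absence of noise. A chip of an arm that rarely loses survives for a long time, so it may be seeded long before the gain occurs.

*Proof.* Write $I=[n_1,n_2]$ and $y_n=y_n(a)$. Define, backwards in time,
$$\theta_{n_2+1}=\nu/2,\qquad \theta_n=\theta_{n+1}\big(1+\eta(y_n-\theta_{n+1}y_n^2)\big).$$
Since $\eta\le\frac14$, induction gives $\theta_n\in(0,1]$.

Let $x$ be the value of $X(a)$ at the start of step $n$, and let $x'$ be its value after the draw and the seed. With $\theta=\theta_{n+1}$,
$$\mathbb E[e^{-\theta x'}\mid\text{past}]=e^{-\theta x}\big(1+\eta x(e^{-\theta y_n}-1)\big)\big(1-\nu(1-e^{-\theta})\big)\le e^{-\theta_nx-\nu\theta_{n+1}/2}.$$
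Here we used $1+z\le e^z$, the bound $e^z\le1+z+z^2$ for $|z|\le1$, and $1-e^{-\theta}\ge\theta/2$.

Multiply by the indicator that no harvest has yet occurred in $I$, and iterate over $n\in I$. If no harvest occurs, the final count is below $h$. Hence
$$1-\pi\le\exp\Big(-\frac\nu2\Big(\sum_{n\in I}\theta_{n+1}-h\Big)\Big).\tag{1}$$

(a) Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, we have $\log(\theta_n/\theta_{n+1})\ge\eta(y_n-\theta_{n+1}-4\eta)$. The left sides sum to at most $\log(2/\nu)$. Using $h\le 1/\eta$,
$$\sum_{n\in I}\theta_{n+1}-h\ge2G-\frac{1.1\iota+1}{\eta}\ge G .$$

(b) Consider the ratios $\theta_n/\theta_{n+1}$. A ratio with $y_n=-1$ is at least $1-2\eta$, so all such ratios have product at least $\frac12$. The other ratios are at least $1$. A ratio with $y_n=1$ and $\theta_{n+1}\le\frac12$ is at least $1+\eta/2\ge e^{\eta/3}$.

If $\theta_n\le\frac12$ for all $n\ge\min J$, then $\theta_{\min J}\ge\frac\nu4e^{4\iota/3}>\frac12$, a contradiction. So $\theta_n>\frac12$ for some $n\ge\min J$, and all earlier values are at least $\frac14$. Also $h\le G/(2\iota)\le\ell/8$, because $2G\le|J|\le\ell$. Thus $\sum_{n\in I}\theta_{n+1}-h\ge\ell/8$, and (1) gives the claim. ∎

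The sequence $\theta_n$ depends on future rewards. This is why the adversary must be oblivious.

## 6 General Algorithm

Assume that $T$ is even; an odd horizon adds at most $1$ to each regret. We group the rounds into $N=T/2$ *steps*, where step $n$ consists of rounds $2n-1$ and $2n$. Put
$$\bar c_n=\tfrac12(c_{2n-1}+c_{2n}),\qquad \mu_n=\tfrac12\big(\min_ac_{2n-1}(a)+\min_ac_{2n}(a)\big).$$

One round of each step belongs to a bandit algorithm called the *incumbent*, and the urns may use the other. The incumbent is first a static-regret algorithm, Base (Lemma 6). After enough profit has been made, it is replaced by an algorithm called Tracker (Lemma 5).

> **Algorithm 1: Seed and Harvest**
>
> **Input:** $R\in[1,\sqrt{AT}]$. Let $B_0$ be the largest power of two that is at most $R$.
>
> **For phases** $k=0,1,\dots$, set $B=B_k=2^kB_0$.
>
> If $B<\sqrt{\iota AT}$, the incumbent is Base, which keeps its state between phases. Otherwise it is a fresh copy of Tracker$(B)$.
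>
> Start with an empty bank and one empty urn $X_h$ of each capacity $h\in\{1,2,4,\dots,B\}$. Set
> $$w_B=\tfrac12,\qquad w_h=\tfrac1{2\iota}\ \ (h<B),\qquad \eta_h=\frac{w_h}{2h},\qquad\nu_h=\frac{w_hB}{AT}.$$
> **In each step $n$ of the phase:**
>
> 1. Get an arm $b_n$ from the incumbent. Let $(s_n,s_n')$ be an independent uniform ordering of the two rounds.
> 2. Draw at most one pair $(h,z)$, each with probability $\eta_hX_h(z)$.
> 3. In round $s_n$, pull $b_n$ and report its loss to the incumbent. In round $s'_n$, pull $z$ if a pair was drawn, and $b_n$ otherwise.
> 4. If a pair was drawn, add $y_n(z)$, defined in (2), to $X_h(z)$.
> 5. Give one chip to at most one pair $(h,a)$, each with probability $\nu_h$.
> 6. Empty into the bank every urn that has reached its capacity.
> 7. If the bank holds at least $18B$ chips, the phase is *complete* and ends.

The rewards are rounded loss differences. With independent uniform variables $U_n\in[0,1]$,
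$$y_n(a)=\operatorname{sign}(\delta_n(a))\,\mathbb I\{U_n\le|\delta_n(a)|\},\qquad\delta_n(a)=c_{s_n}(b_n)-c_{s_n'}(a).\tag{2}$$
Given the past, $b_n$, and the pair drawn in line 2,
$$\mathbb E[y_n(a)]=\bar c_n(b_n)-\bar c_n(a).\tag{3}$$

A step creates at most two chips, so a phase can be completed only if $18B\le T$. Hence every phase has $B\le T$, and there are at most $\iota$ phases. It follows that $\sum_hw_h\le1$, so the probabilities in lines 2 and 5 sum to at most one.

Also $\log(2/\nu_h)\le\log(4\iota AT)\le1.1\iota$, so every urn meets the conditions of Section 5. We write $G_h=2\iota/\eta_h=4\iota h/w_h$.

### 6.1 Guarantees within a Phase

Fix a phase with budget $B$, first step $n_0$ and last step $\tau$, and condition on the history before it. A *benchmark* $\beta$ is either $\mu$ or $\beta^u_n=\bar c_n(u_n)$ for a fixed $u\in[A]^N$. The incumbent's regret in the phase is
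$$\Lambda(\beta)=\mathbb E\sum_{n=n_0}^{\tau}\big(\bar c_n(b_n)-\beta_n\big).$$

The first lemma passes from the incumbent to the learner.

**Lemma 2.** *The expectation of the learner's loss in the phase minus $2\sum_{n=n_0}^\tau\beta_n$ is at most*
$$2\Lambda(\beta)+B-18B\cdot\Pr(\text{the phase is completed}).$$

The next two lemmas hold for *any* incumbent. If it performs badly, the urns fill the bank and end the phase.

**Lemma 3.** *If $u$ has at most $\Gamma$ pieces, then $\Lambda(\beta^u)\le O\big(AT/B+\iota^2B+\iota^{3/2}\sqrt{\Gamma AT}\big)$.*

**Lemma 4.** $\Lambda(\mu)\le O\big(AT/B+\iota^2B+\iota^2\sqrt{A(1+V)T}\big)$.

These bounds are weak for large $B$, where we rely on the incumbent itself.

**Lemma 5.** *For $\sqrt{\iota AT}\le B\le T$, there is an incumbent Tracker$(B)$ with the following properties.*

*(a) If $u$ has at most $\Gamma$ pieces and $B\ge\sqrt{\iota\Gamma AT}$, then $\Lambda(\beta^u)\le4B$.*

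*(b) If $B\ge\sqrt{\iota A(1+V)T}$, then $\Lambda(\mu)\le4B$.*

**Lemma 6.** *There is an incumbent Base, not depending on $V$, with the following property. If $\rho$ is the last step in which it is used, then for every arm $a$,*
$$\mathbb E\sum_{n\le\rho}\big(\bar c_n(b_n)-\bar c_n(a)\big)\le O\big(A\log T+\sqrt{AV\log T}\big).$$

Lemmas 2–4 are proved in Appendix C, and Lemmas 5–6 in Appendix D.

### 6.2 Combining the Phases

**Theorem 2.** *For every $R\in[1,\sqrt{AT}]$ and every oblivious loss sequence, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{SReg}]\le R+O\big(A\log T+\sqrt{AV\log T}\big),\qquad \mathbb E[\mathrm{DReg}]\le O\Big(\frac{AT}R+\iota^3\sqrt{A(1+V)T}\Big).$$
*Moreover, $\mathbb E[\mathrm{Reg}(u)]\le O(AT/R+\iota^{5/2}\sqrt{\Gamma AT})$ for every $\Gamma$ and every $u\in[A]^T$ with $\Gamma$ pieces.*

*Proof.* Let $q_k$ be the probability that phase $k$ starts. Let $\Lambda_k$ be the expectation of its value of $\Lambda$, counted as zero if it does not start. Phase $k+1$ starts only if phase $k$ is completed. By Lemma 2, phase $k$ contributes at most
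$$2\Lambda_k+B_kq_k-9B_{k+1}q_{k+1}\tag{4}$$
to the expected regret. When Lemma 5 applies, (4) is at most $9B_kq_k-9B_{k+1}q_{k+1}$.

*Static regret.* Lemma 5(a) with $\Gamma=1$ applies to every Tracker phase. Lemma 6 bounds the sum of $2\Lambda_k$ over the Base phases, which include phase $0$. The remaining terms of (4) sum to at most
$$B_0-9B_1q_1+\sum_{k\ge1}(9B_kq_k-9B_{k+1}q_{k+1})\le B_0\le R.$$

*Dynamic regret.* Let $Q=\sqrt{\iota A(1+V)T}>B_0$. By Lemma 5(b), the contributions of the phases with $B_k\ge Q$ telescope to at most $18Q$. There are at most $\iota$ other phases, and they satisfy $\sum_k1/B_k\le4/R$ and $\sum_kB_k\le2Q$. Summing Lemma 4 over them gives the claim.

*Switching regret.* Make $u$ constant on each step by keeping its value in the step's first round. This adds no pieces and changes its loss by at most $\Gamma\le\sqrt{\Gamma AT}$. Now repeat the previous argument with $Q=\sqrt{\iota\Gamma AT}$, Lemma 5(a) and Lemma 3. ∎

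Together with Theorem 1, this determines the frontier.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold.*

1. *For every learner $\mathcal L$ there is an $R$ such that Algorithm 1 satisfies, for all $S\in[T]$,*
$$\mathrm{SR}(S)\le C\iota\,\mathrm{SR}_{\mathcal L}(S),\qquad\mathrm{DR}(S)\le C\iota^3\,\mathrm{DR}_{\mathcal L}(S).$$
2. *If $2\le S\le T/A$ and $r\ge C(A\log T+\sqrt{AS\log T})$, then*
$$\frac1C\Big(\frac{AT}r+\sqrt{SAT}\Big)\le\inf_{\mathcal L:\ \mathrm{SR}_{\mathcal L}(S)\le r}\mathrm{DR}_{\mathcal L}(S)\le C\Big(\frac{AT}r+\iota^3\sqrt{SAT}\Big).$$
3. *If $2\le S\le T/A$, the price of pursuing both minimax rates is*
$$\inf_{\mathcal L}\max\Big\{\frac{\mathrm{SR}_{\mathcal L}(S)}{\sqrt{A(A+S)}},\ \frac{\mathrm{DR}_{\mathcal L}(S)}{\sqrt{SAT}}\Big\}=\tilde\Theta\Big(1+\Big(\frac T{S(S+A)}\Big)^{1/4}\Big).$$

*Proof.* We use $1+V\le S$ and the monotonicity of $\mathrm{SR}$ and $\mathrm{DR}$ in $S$.

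For part 1, let $R$ be $\mathrm{SR}_{\mathcal L}(1)$ clipped to $[1,\sqrt{AT}]$. Theorem 1 gives $R\le2\mathrm{SR}_{\mathcal L}(1)$ and $AT/R=O(\mathrm{DR}_{\mathcal L}(2))$. For $S\ge2$, compare the other terms of Theorem 2 with Theorem 1, using also $\mathrm{DReg}\le T$. For $S=1$ the two regrets coincide, and the static bound suffices.

For part 2, the lower bound is Theorem 1. For the upper bound, take $R=\min\{r/2,\sqrt{AT}\}$.

For part 3, let $\kappa=(T/(S(S+A)))^{1/4}$. By Theorem 1, each ratio is $\Omega(1)$ and their product is $\Omega(\kappa^2)$. The choice $R=\min\{(1+\kappa)\sqrt{A(A+S)},\sqrt{AT}\}$ makes both ratios $\tilde O(1+\kappa)$. ∎

In part 2, the frontier is $\Theta(AT/r)$ with no logarithmic gap whenever $r\le\iota^{-3}\sqrt{AT/S}$. In that range, $S-1$ changes are no harder than one. For $S>T/A$, the minimax dynamic regret is $\Theta(T)$, so there is nothing to trade.

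## 7 Conclusion

With deterministic losses and an oblivious adversary, the only constraint linking the two regret bounds is that their product is at least of order $AT$. Against an adaptive adversary, the two-armed construction of Qian and Wei (2026) forces a product of order $ST$. The separation between the two adversaries can therefore be a full factor of $S$.

We do not know whether the same frontier holds with high probability, or whether the factor $\iota^3$ can be removed.

## Appendix A: Related Work

Marinov and Zimmert (2021) showed that an adaptive adversary prevents simultaneous optimality against fixed and switching comparators. Qian and Wei (2026) and M. Zhang (2026b) gave the positive results for oblivious adversaries described in the introduction. The latter's bound is $O(\sqrt{\Gamma AT}\log^4T)$, and its tests are mirror-descent instances on dyadic intervals. Neither work guarantees static regret below $\sqrt{AT}$.

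Each regret has been studied separately in terms of path length. Static bounds are due to Wei and Luo (2018), Bubeck et al. (2019) and M. Zhang (2026a). For dynamic regret with a known variation budget, the noiseless rate $\sqrt{VT}$ appears in Wei et al. (2016). X. Zhang (2026) determines its dependence on $A$ without logarithms.

The argument for Theorem 1(2) goes back to Garivier and Moulines (2011). X. Zhang (2026) proves a noiseless $A$-armed version and matches it on a disclosed family with a single improvement. That work also derives an $\Omega((T/A)^{1/4})$ cost of adaptation, which agrees with Theorem 3(3) at $S=2$. Its regret budget applies only to the stationary instance.

Small regret against one favored strategy has been studied under full information by Even-Dar et al. (2008), Kapralov and Panigrahy (2011) and Sani et al. (2014). Lattimore (2015) studied it for fixed bandit arms.

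Birth-and-death urns with immigration are known as allocation rules for clinical trials with stochastic responses (Ivanova et al., 2000; L.-X. Zhang et al., 2011). Lemma 1 adapts the classical generating-function method for time-varying birth and death rates (Kendall, 1948) to an adversarial reward table.

## Appendix B: Proof of Theorem 1

**Part 1.** Give a uniformly random arm loss $0$ and all others loss $1$. Once the learner's randomness is fixed, it tries arms in a fixed order until it sees a zero. Its average regret is therefore at least $(A-1)/2$.

By Theorem 5.1 of Auer et al. (2002), every learner has expected static regret at least $\frac1{20}\min\{\sqrt{An},n\}$ on some oblivious sequence of length $n$. Take $n=S-1$ and append zero vectors. This gives $\Omega(\sqrt{AS})$ for $S>A$. For $S\le A$, the first bound suffices.

**Part 2.** Let $r=\mathrm{SR}(1)$ and $k=\lceil4r/(A-1)\rceil$. Part 1 gives $k\le6r/(A-1)\le12r/A$. If $k>T$, then $r>AT/12$, and $\mathrm{DR}(2)\ge r\ge\frac12$ proves the claim.

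Otherwise, take $k$ disjoint windows of length $m=\lfloor T/k\rfloor\ge AT/(24r)$. On the constant sequence $(\frac12,1,\dots,1)$, the arms $a\ne1$ receive at most $2r$ pulls in expectation. There are $k(A-1)\ge4r$ pairs consisting of a window and such an arm. So for some pair, the arm is not pulled in the window with probability at least $\frac12$.

Set that arm's loss to $0$ from the start of the window onward. The learner's observations are unchanged until it next pulls the arm. With probability at least $\frac12$, it therefore has dynamic regret at least $m/2$. Hence $\mathrm{DR}(2)\ge m/4\ge AT/(96r)$.

**Part 3.** Since $\mathrm{DR}(2)\ge\mathrm{SR}(1)$, part 2 gives $\mathrm{DR}(2)\ge\sqrt{An/96}$ for every horizon $n\ge A$.

Take $k=\min\{\lfloor S/2\rfloor,\lfloor T/A\rfloor\}$ consecutive stretches of length $n=\lfloor T/k\rfloor\ge A$. Once the losses of earlier stretches are fixed, the learner acts on the next stretch as a randomized algorithm. We can therefore choose at most two pieces there that force expected regret $\Omega(\sqrt{An})$. Repeat the last vector in any leftover rounds. The total regret is $\Omega(\sqrt{kAT})=\Omega(\min\{T,\sqrt{SAT}\})$. ∎

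## Appendix C: Guarantees of the Urns (Lemmas 2–4)

### C.1 Proof of Lemma 2

Condition on the past, $b_n$, and the draw in step $n$. The expected loss of the step is $2\bar c_n(b_n)$ if nothing is drawn. If $z$ is drawn, then by (3) it is
$$\bar c_n(b_n)+\bar c_n(z)=2\bar c_n(b_n)-\mathbb E[y_n(z)].$$
The rewards $y_n(z)$ collected in the phase sum to at least the final bank minus the number of seeds. The expected number of seeds is at most $NB/T\le B$. The bank is nonnegative, and it is at least $18B$ if the phase is completed. ∎

### C.2 Two Accounting Lemmas

For the analysis, let the phase run through step $N$ by ignoring line 7. This changes nothing up to step $\tau$. Call an interval *reached* if its first step is at most $\tau$.

Let $\mathcal G$ be generated by the incumbent's random bits, the orderings $(s_n,s_n')$, and the variables $U_n$, for all $n\ge n_0$. The incumbent sees only the losses $c_{s_n}(b_n)$, and the adversary is oblivious. So the whole table $y_n(a)$ is $\mathcal G$-measurable. Given $\mathcal G$, each urn evolves as in Section 5, and Lemma 1 applies.

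We will use the inequality $1/(1-e^{-x})\le1+1/x$ for $x>0$.

**Lemma 7.** *Let disjoint intervals $I_i$, capacities $h_i$, and numbers $\pi_i$ be $\mathcal G$-measurable. Suppose that, given $\mathcal G$ and the history before $I_i$, urn $h_i$ is harvested during $I_i$ with probability at least $\pi_i$. Then*
$$\mathbb E\sum_{i:\ I_i\text{ reached}}\pi_ih_i\le19B.$$

*Proof.* Whether $I_i$ is reached is decided before it starts. So the left side is at most the expected sum of $h_i$ over the reached intervals in which urn $h_i$ is harvested. All reached intervals except the last end before step $\tau$, when the bank is still below $18B$. The last contributes at most $B$. ∎

**Lemma 8.** *Let disjoint intervals $J_i$ and arms $\alpha_i$ be $\mathcal G$-measurable, and let $K$ be the number of reached $J_i$. For every capacity $h$,*
$$\mathbb E\sum_i\ \sum_{n\in J_i,\ n\le\tau}y_n(\alpha_i)\le3G_h\,\mathbb E[K]+\frac{228}{w_h}\Big(\iota B+\frac{AT}h\Big).$$

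*Proof.* Drop the subscript $h$. Scan each $J_i$ from left to right, and close a *full* segment whenever the running sum of $y_n(\alpha_i)-4\eta$ reaches $2G$. Then restart the sum. Each $J_i$ has at most one leftover segment, and on every prefix of every segment the sum is at most $2G+1\le3G$.

Let $F$ be the number of reached full segments. The sum in the statement is at most $4\eta N+3G(K+F)$. Lemmas 1(a) and 7 give
$$\mathbb E[F]\le\frac{19B}h\Big(1+\frac2{\nu G}\Big),\qquad\text{so}\qquad3G\,\mathbb E[F]\le\frac{228\,\iota B}w+\frac{114\,AT}{wh}.$$
Finally, $4\eta N=wT/h\le AT/(wh)$. ∎

### C.3 Proof of Lemma 3

The event $\{n\le\tau\}$ is decided before step $n$, so (3) gives $\Lambda(\beta^u)=\mathbb E\sum_{n=n_0}^\tau y_n(u_n)$. Apply Lemma 8 to the pieces of $u$. For every capacity $h$,
$$\Lambda(\beta^u)\le O\Big(\frac{\iota\Gamma h+\iota B+AT/h}{w_h}\Big).$$
Let $h^*=\sqrt{AT/(\iota\Gamma)}$. There are three cases.

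- If $B\le h^*$, take $h=B$, so $w_h=\frac12$. The bound is $O(AT/B+\sqrt{\iota\Gamma AT})$.
- If $1\le h^*<B$, take the power of two in $(h^*/2,h^*]$. The bound is $O(\iota^2B+\iota^{3/2}\sqrt{\Gamma AT})$.
- If $h^*<1$, then $\sqrt{\iota\Gamma AT}>T$, and the claim is trivial. ∎

### C.4 Proof of Lemma 4

Let $\ell=\lceil\iota\sqrt{AT/(1+V)}\rceil$. Since $1+V\le T$, rounding up changes this value by a factor of at most two. Divide the steps from $n_0$ onward into windows $W_1,W_2,\dots$ of length $\ell$, the last possibly shorter.

For $j\ge2$, let $\alpha_j$ be an optimal arm in the first round of $W_j$. Let $v_j$ be the path length of the losses within $W_{j-1}\cup W_j$, so that $\sum_jv_j\le2V$. For all rounds $t,t'$ in these two windows and all arms $b$,
$$c_{t'}(\alpha_j)-c_t(b)\le2v_j.\tag{5}$$

Define the $\mathcal G$-measurable counts
$$P_j=\#\{n\in W_j:y_n(\alpha_j)=1\},\qquad M_j=\#\{n\in W_{j-1}\cup W_j:y_n(\alpha_j)=-1\}.$$
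By (2) and (5), $\mathbb E[M_j]\le4\ell v_j$. Also, (5) gives $\bar c_n(\alpha_j)-\mu_n\le2v_j$ on $W_j$. Charging $\ell$ for the first window and using (3), we get
$$\Lambda(\mu)\le\ell+4\ell V+\mathbb E\sum_{j\ge2:\ W_j\text{ reached}}P_j.\tag{6}$$
We split the last sum into three classes.

**Light windows.** These have $P_j<16\iota^2$ or $P_j<32\iota M_j$. Their expected contribution is at most $16\iota^2N/\ell+256\,\iota\ell V$.

**Heavy windows.** These are not light and have $P_j\ge12G_B=96\iota B$. Let $Z$ be their expected contribution. Each satisfies $\sum_{n\in W_j}y_n(\alpha_j)\ge P_j-M_j\ge\frac34P_j$ and $3G_B\le\frac14P_j$.

Apply Lemma 8 to these windows with $h=B$. Completing the window that contains $\tau$ changes the sum by at most $\ell$. Thus
$$\tfrac34Z\le\ell+\tfrac14Z+O(\iota B+AT/B),$$
and $Z=O(\ell+\iota B+AT/B)$.

**Medium windows.** For each remaining window, let $h_j\ge1$ be the power of two with
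$$16\iota^2h_j\le P_j<32\iota^2h_j.$$
Since $P_j<96\iota B$ and $\iota\ge8$, we have $h_j<B$, so $w_{h_j}=1/(2\iota)$. Therefore
$$P_j\ge2G_{h_j},\qquad M_j\le\frac{P_j}{32\iota}<\iota h_j=\frac1{4\eta_{h_j}}.$$
Lemma 1(b) applies to $W_{j-1}\cup W_j$ with seed rate $\nu=B/(2\iota AT)$. It gives a harvest probability of at least $\pi=1-e^{-\nu\ell/16}$, where $1/\pi\le1+32\iota AT/(B\ell)$.

These intervals are disjoint for even $j$, and also for odd $j$. Each is reached whenever $W_j$ is. Two applications of Lemma 7 bound the expected contribution by
$$32\iota^2\cdot\frac{38B}\pi=O\Big(\iota^2B+\frac{\iota^3AT}\ell\Big).$$

Substituting the three contributions into (6) gives
$$\Lambda(\mu)\le O\Big(\frac{AT}B+\iota^2B+\iota\ell(1+V)+\frac{\iota^3AT}\ell\Big).$$
The choice of $\ell$ finishes the proof. ∎

## Appendix D: The Incumbents (Lemmas 5–6)

### D.1 Tracker and the Proof of Lemma 5

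Tracker samples every arm at a random time in each block, as in Awerbuch and Kleinberg (2008). At other times it holds the best arm of the previous block, much as in the probe-and-hold policy of X. Zhang (2026). If this works poorly, it changes to a version of EXP3.S (Auer et al., 2002).

**First stage.** Use blocks of $m=\lceil AT/B\rceil$ steps, so that $A\le m\le2AT/B$. In block $i$, assign the arms to distinct steps uniformly at random, and pull each arm at its step. Let $f_i\in[0,1]^A$ be the observed losses.

In the other steps of the block, pull $g_i\in\arg\min_af_{i-1}(a)$, with $g_1=1$. Let $e_i=f_i(g_i)-\min_af_i(a)$. The stage ends after the first block at which $m\sum_ie_i>B$.

**Second stage.** Start with the uniform distribution, and let $\gamma=B/(AT)$. Draw $b_n\sim p_n$ and set
$$\hat c_n(a)=\frac{c_{s_n}(a)\,\mathbb I\{b_n=a\}}{p_n(a)},\qquad\tilde p_n(a)\propto p_n(a)e^{-\gamma\hat c_n(a)},\qquad p_{n+1}(a)=\Big(1-\frac1T\Big)\tilde p_n(a)+\frac1{AT}.$$

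**Proof of (a).** If $\tau$ falls inside a first-stage block, complete that block for the analysis, repeating $c_T$ and $u_N$ beyond the horizon if necessary. This changes the regret by at most $m$. Whether a block is played is decided before it starts.

Given the earlier blocks, $mf_i(a)$ has mean $\sum_n\bar c_n(a)$, where the sum runs over block $i$. So a block on which $u$ is constant has expected regret at most $A+m\,\mathbb E[e_i]$. At most $\Gamma-1$ other blocks cost $m$ each.

The terms $A$ sum to at most $A(N/m+1)\le B/2+m$, and $m\sum_ie_i\le B+m$. Since $\Gamma m\le2B/\iota\le B/4$, the first stage costs at most
$$\tfrac32B+(\Gamma+2)m\le\tfrac94B.$$

In the second stage, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\langle p_n,\hat c_n\rangle-\hat c_n(u_n)\le\frac1\gamma\log\frac{\tilde p_n(u_n)}{p_n(u_n)}+\frac\gamma2\sum_ap_n(a)\hat c_n(a)^2.$$
We have $\log\tilde p_n(a)\le\log p_{n+1}(a)+2/T$ and $p_n(a)\ge1/(AT)$. On any prefix of the stage, the logarithms therefore sum to at most $\Gamma\log(AT)+1\le\Gamma\iota$.

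Given the past, $\hat c_n$ has mean $\bar c_n$, and $\sum_ap_n(a)\hat c_n(a)^2$ has mean at most $A$. Summing up to $\tau$, the second stage costs at most $\Gamma\iota/\gamma+\gamma AN/2\le\frac54B$. The total is below $4B$.

**Proof of (b).** For $i\ge2$, let $v_i$ be the path length within blocks $i-1$ and $i$. Then $e_i\le2\|f_i-f_{i-1}\|_\infty\le2v_i$. Since $e_1\le1$,
$$m\sum_ie_i\le m(1+4V)\le\frac{8A(1+V)T}B\le B.$$
So the first stage never ends.

In every round of block $i\ge2$, the loss of $g_i$ is within $2v_i$ of the minimum. The regret against $\mu$ is thus at most $(B/2+m)+m(1+4V)\le4B$ on every prefix. ∎

### D.2 Base and the Proof of Lemma 6

We use the following result.

**Fact** (Bubeck et al., 2019, Algorithm 1 and Theorem 2). *For each $\lambda\in(0,1/162]$ there is a bandit algorithm such that, against any adaptive and possibly randomized adversary choosing $x_1,\dots,x_T\in[0,1]^A$, its arms $b_n$ satisfy, for every $a$,*
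$$\mathbb E\sum_{n=1}^T\big(x_n(b_n)-x_n(a)\big)\le O\Big(\frac{A\log T}\lambda+\lambda\,\mathbb E\sum_{n=1}^{T-1}|x_{n+1}(b_n)-x_n(b_n)|\Big).$$
*By construction, it repeats $b_n$ with probability at least $\xi/(1+\xi)$, where $\xi=8\lambda(1-x_n(b_n))$.*

We remove the tuning by restarting on an estimate of the path length. M. Zhang (2026a) uses a related restart scheme.

Base runs in epochs $i=0,1,\dots$. Epoch $i$ uses a fresh copy of the algorithm above with $\lambda_i=2^{-i}/162$ and the halved losses $x_n=c_{s_n}/2$.

In each step $n$ of the epoch except the first, let $r_n$ be the probability of repeating the previous arm. Since the losses are halved, $r_n\ge2\lambda_i$. Base computes
$$D_n=\frac{\mathbb I\{b_n=b_{n-1}\}}{r_n}\,\big|x_n(b_{n-1})-x_{n-1}(b_{n-1})\big|\le\frac1{4\lambda_i}.$$
This is an unbiased estimate of $|x_n(b_{n-1})-x_{n-1}(b_{n-1})|$. The epoch ends once its sum of $D_n$ reaches $A\log T/\lambda_i^2$, so that sum never exceeds $2A\log T/\lambda_i^2$.

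Condition on the start of epoch $i$. Apply the Fact to the adversary that supplies $x_n$ until the epoch ends or step $\rho$ has passed, and zero vectors afterward. This is a valid adaptive adversary, because the decision to stop is made before the next arm is drawn. The jump to zero adds at most one to the path-length term. The expected regret of the epoch is therefore $O(A\log T/\lambda_i)$.

Let $i^*$ be the last epoch started by step $\rho$. Summing over epochs bounds the expected regret by $O(A\log T)\cdot\mathbb E[1/\lambda_{i^*}]$.

Let $D$ be the sum of all $D_n$ with $n\le\rho$. If $i^*\ge1$, then epoch $i^*-1$ reached its threshold. Hence, in all cases,
$$1/\lambda_{i^*}\le162+2\sqrt{D/(A\log T)}.$$
The subsequence $(c_{s_n})$ has path length at most $V$, so $\mathbb E[D]\le V$. Jensen's inequality now gives
$$\mathbb E\sum_{n\le\rho}\big(x_n(b_n)-x_n(a)\big)\le O\big(A\log T+\sqrt{AV\log T}\big).$$
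Finally, $2x_n$ has mean $\bar c_n$ given the past and $b_n$, which proves the lemma. ∎
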